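# Lifetime and logarithmic decay of unperturbed states for Cauchy random band matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We rigorously determine the survival probability of an unperturbed state for Cauchy random band matrices of large width $b$. For a weak coupling $g$ with $1/\ln^2b\ll g\ll1$, the known law $e^{-\sqrt{\alpha t}}$ for the averaged amplitude is pure dephasing. The state survives up to a time $\propto\exp(\mathrm{const}/\sqrt g)$, which we obtain with its exact prefactor, and then decays along a universal curve with an explicit Laplace transform. For any fixed coupling, the survival probability averaged over the ensemble and over a time $T$ is asymptotic to $C(g)/\ln T$, for large $T$ up to a small power of $b$. The constant is explicit, and equals $\pi/(3\sqrt3)$ without diagonal disorder.

---

Random band matrices with strong diagonal disorder are a standard model for levels mixed by a weak interaction [1]. If the couplings have finite variance, the local density of states has the Breit-Wigner form [2], whose width is also the decay rate of an unperturbed state. Frahm [3] found that Cauchy couplings give instead a Lévy law of index $1/2$ and width $\alpha$, so that the averaged survival amplitude falls off as $e^{-\sqrt{\alpha t}}$. An averaged amplitude can, however, become small merely because its phase varies from sample to sample. Does the state really leave its site at times $t\sim1/\alpha$? If not, when and how does it leave?

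Related work mostly concerns couplings with Lévy index $\mu\ne1$. The cavity equation for such matrices goes back to Cizeau and Bouchaud [4] and was put on a rigorous footing in [5]. Eigenvectors are delocalized for $1<\mu<2$ [6,7]. For $\mu<1$ a mobility edge was computed in [8] and established rigorously in [9]. The survival probability for $1<\mu<2$ was studied by Monthus [10] in the Wigner-Weisskopf approximation, and by Lunkin and Tikhonov [11] in a semiclassical approximation to the cavity equation. Ref. [11] is the closest to our work, but its formula for the level width diverges in the Cauchy case $\mu=1$. The delocalization bound of [6] also becomes trivial there.

In this work we solve the Cauchy case in two limits. At weak coupling we find the lifetime and the full decay curve (Theorem 1). At any fixed coupling we prove a logarithmic law for the time-averaged decay, at times up to a small power of $b$ (Theorem 2). Both follow from one linear identity for the imaginary part of the Green function. It is a version of the stability analysis of Abou-Chacra, Anderson and Thouless [12] that needs no linearization. The use of a sine profile on a logarithmic window is familiar from fronts with a cutoff [13].

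We take the model of [3] on a ring of $N\ge2b+1$ sites. The real symmetric matrix $H_{kl}=\eta_k\delta_{kl}+U_{kl}$ has $U_{kl}=0$ unless the distance of $k$ and $l$ is between $1$ and $b$. The remaining elements are independent centered Cauchy variables, of width $w=W/\pi$ for $\eta_k$ and $U_0$ for $U_{kl}$. All estimates are uniform in $N$, and $N=2b+1$ is a full matrix. We set
$$h=4bU_0/\pi,\qquad g=bU_0/W=h/4w,$$
and choose units with $w,h\le1$.

The survival probability is $P(t)=\langle|(e^{-iHt})_{jj}|^2\rangle$. We write $P_\eta(t)$ and $\langle\cdots\rangle_j$ when $\eta_j=\eta$ is kept fixed. With $G=[(H-z)^{-1}]_{jj}$ and $z=E+i\varepsilon$, Plancherel's theorem gives
$$\bar P(T)\equiv\frac1T\int_0^\infty e^{-t/T}P(t)\,dt=\frac\varepsilon\pi\int\langle|G|^2\rangle\,dE,\qquad\varepsilon=\frac1{2T},\tag{1}$$
and likewise for $\bar P_\eta$. Put $\zeta=w-iE$ and $D=|\zeta|$. We shall analyze $G$ in the following limits.

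- **(W)** $w>0$ is fixed, $g\to0$, $g\ln^2b\to\infty$, $\ln T\asymp g^{-1/2}$, and $E$ is bounded.
- **(F)** $w\ge0$ and $h>0$ are fixed, $T\to\infty$, $T\le b^{1/2000}$, and $|E|=O(\ln T)$.

In both, $T\le b^{1/2000}$ eventually, while $1/h$ and $D$ are at most powers of $\ln T$. Constants $c,C>0$ may depend on the fixed parameters.

We start by replacing the self-energy with a Poisson sum, adapting the standard procedure [5,6] to the band geometry. Let $G^{(n)}$ be the resolvent with site $n$ removed, extended by zero. Then
$$G=(\eta_j-z-\Sigma_j)^{-1},\qquad\Sigma_j=\sum_{k,l\in B}U_{jk}G^{(j)}_{kl}U_{lj},$$
where $B$ is the set of the $2b$ neighbors of $j$. Let $\xi_n$ be a Poisson process of intensity $h\,d\xi/\xi^2$ on $(0,\infty)$, and let $G_n$ be independent copies of $G$, all independent of $\eta_j$. Define
$$\Sigma=\sum_n\xi_n^2G_n,\qquad\mathcal G=\frac1{\eta_j-z-\Sigma}\equiv\frac1{X-iY}.$$
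We claim that $\Sigma_j$ and $\Sigma$ can be coupled so that
$$\langle\min(1,|\Sigma_j-\Sigma|)\rangle\le C\varepsilon^{-1}b^{-1/16}\le C\varepsilon^{124}.\tag{2}$$

Indeed, $G_{kk}-G^{(n)}_{kk}=G_{kn}^2/G_{nn}$ and $\sum_k|G_{kn}|^2=\mathrm{Im}\,G_{nn}/\varepsilon$. Hence $\Delta_n=\sum_{k\in B}|G_{kk}-G^{(n)}_{kk}|$ is at most $1/\varepsilon$, and translation invariance gives $\sum_n\langle\Delta_n\rangle\le2b/\varepsilon$. Apply the Efron-Stein inequality to the independent vectors $(\eta_n,U_{n,n+1},\dots,U_{n,n+b})$. For a 1-Lipschitz function $F$ it gives
$$\mathrm{Var}\Big(\frac1{2b}\sum_{k\in B}F(G_{kk})\Big)\le\frac1{4b^2}\sum_n\langle\Delta_n^2\rangle\le\frac1{2b\varepsilon^2}.$$
Passing to $G^{(j)}_{kk}$ changes this mean by at most $1/(2b\varepsilon)$. Now interpolate $F$ on a grid of mesh $\delta/\varepsilon$ in the disc of radius $1/\varepsilon$. The mean Wasserstein-1 distance between the empirical law of $(G^{(j)}_{kk})_{k\in B}$ and the law of $G$ is then at most $C\varepsilon^{-1}(\delta+\delta^{-3}b^{-1/2})$. This is $C\varepsilon^{-1}b^{-1/8}$ for $\delta=b^{-1/8}$.

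Next condition on $G^{(j)}$ and put $M=b^{1/16}$. The following steps prove (2).

1. Some $|U_{jk}|$ or $\xi_n$ exceeds $M$ with probability at most $2h/M$.
2. After truncation at $M$, the terms $k\neq l$ of $\Sigma_j$ have a sum with second moment at most $h^2M^2/(b\varepsilon^2)$.
3. The diagonal terms with $|U_{jk}|\le1/M$ have total mean modulus at most $h/(M\varepsilon)$, and so do the terms with $\xi_n\le1/M$.
4. On $(1/M,M]$, replace each $|U_{jk}|$ by a Poisson process of intensity $h\,d\xi/(2b\xi^2)$. The total cost in variation distance is $CM^2/b$.
5. The superposition of these processes has independent marks drawn from the empirical law. Coupling them optimally to the $G_n$ costs $hM\cdot C\varepsilon^{-1}b^{-1/8}$.

Whenever we exchange $G$ and $\mathcal G$ in an average below, the function averaged has Hölder-$\frac14$ norm at most $C\varepsilon^{-3}$ in the self-energy. The error is therefore $O(\varepsilon^{20})$, also at fixed $\eta_j$.

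For $\mathrm{Re}\,\psi\ge0$ the Poisson process satisfies
$$\Big\langle e^{-\sum_n\xi_n^2\psi(G_n)}\Big\rangle=e^{-\sqrt\pi\,h\langle\sqrt{\psi(G)}\rangle}.\tag{3}$$
Let $S>0$ have Laplace transform $\langle e^{-\lambda S}\rangle=e^{-\sqrt\lambda}$. Then
$$Y\overset{d}{=}\varepsilon+\sigma S,\qquad\sigma=\pi h^2\langle\sqrt{\mathrm{Im}\,G}\rangle^2 .\tag{4}$$
Thus $\sigma$ is the typical level width, and our main task is to find it.

Put $y=\langle(-iG)^{1/2}\rangle$. Then $|y|\le\langle|G|^{1/2}\rangle\le\sqrt2|y|$, and $|\Sigma|$ is stochastically bounded by $2\pi h^2|y|^2S$. From $|\mathcal G|^2=Y^{-1}\mathrm{Re}\,(Y+iX)^{-1}$ we obtain
$$\varepsilon\langle|\mathcal G|^2\rangle=\mathrm{Re}\int_0^\infty\!\!\int_0^\infty e^{-\lambda-(\zeta+\varepsilon)\tau-\chi(\lambda,\tau)}\,d\lambda\,d\tau,\tag{5}$$
where $\chi(\lambda,\tau)=\sqrt\pi h\langle(\lambda Q-i\tau G)^{1/2}\rangle$ and $Q=\mathrm{Im}\,G/\varepsilon$. At fixed $\eta_j=\eta$, one replaces $\zeta$ by $-i(E-\eta)$. Since $|\lambda Q-i\tau G|\ge\max(\lambda Q,\tau|G|)$,
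$$\mathrm{Re}\,\chi(\lambda,\tau)\ge c\big(\sqrt{\lambda\sigma/\varepsilon}+h|y|\sqrt\tau\big).\tag{6}$$

We now derive the linear identity. Let $s(G)=\mathrm{arsinh}(\mathrm{Re}\,G/\mathrm{Im}\,G)$, and define two positive measures and a density by
$$m(f)=\langle\sqrt{\mathrm{Im}\,G}\,f(s(G))\rangle,\qquad m_0(f)=\langle\varepsilon Y^{-1/2}|\mathcal G|f(s(\mathcal G))\rangle,$$
$$\int f(v)p(v)\,dv=\langle|\mathcal G|f(s(\mathcal G))\rangle .$$
The existence of $p$ is shown in (14) below. Note that $m(1)=\sqrt{\sigma/\pi}/h$ and $m_0(1)\le\sqrt\varepsilon\int p$.

Write $\sqrt{\mathrm{Im}\,\mathcal G}=(\varepsilon+\sum_n\xi_n^2\,\mathrm{Im}\,G_n)\,Y^{-1/2}|\mathcal G|$, multiply by $f(s(\mathcal G))$, and average. The term $\varepsilon$ gives $m_0(f)$. By the Mecke formula [14], the sum over $n$ becomes an integral over one point added to the process. With $a=\xi^2\,\mathrm{Im}\,G$ for that point, the sum gives $m(Kf)$, where
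$$Kf(s)=\frac h2\Big\langle\int_0^\infty\frac{f(u)\,da}{\sqrt a\,(Y+a)^{3/2}\cosh u}\Big\rangle,\qquad\sinh u=\frac{X-a\sinh s}{Y+a}.$$
Put $v=s(\mathcal G)$, so that $1/Y=|\mathcal G|\cosh v$. As $a$ increases, $u$ runs from $v$ to $-s$. Changing the variable to $u$ yields
$$Kf(s)=\frac h2\int\kappa_f(s,v)p(v)\,dv,\qquad\kappa_f(s,v)=A(s,v)\int_{[-s,v]}A(-u,v)f(u)\,du.\tag{7}$$
Here $A(s,v)^2=\cosh v/|\sinh v+\sinh s|$, and $[-s,v]$ is the unoriented interval with these endpoints. We have proved that, for $|f|,|f'|\le1$,
$$m(f-Kf)=m_0(f)+O(\varepsilon^{20}).\tag{8}$$
If also $f\ge0$, then $Y^{-1}\ge|\mathcal G|$ and Jensen's inequality give $m_0(f)\ge\varepsilon(\int fp)^{3/2}$. For such $f$ and small $\varepsilon$, therefore,
$$Kf\ge f\ \text{ on }\mathbb R\quad\text{is impossible if}\quad\textstyle\int fp\ge\varepsilon.\tag{9}$$

The factor $A$ is close to a step function. The addition formulas give $A^2\le\coth(|s+v|/2)$, $A^2\ge\frac12$ for $|s|\le|v|$, and
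$$|A(s,v)-1_{|s|<|v|}|\le Ce^{-||s|-|v||/2}(1+|s+v|^{-1/2}).$$
For $|f|\le1$, the $u$-integral in (7) thus equals $I_f+O(\min(1,|s+v|^{1/2}))$, where $I_f$ is the integral of $f$ over $[-s,v]\cap[-|v|,|v|]$. It follows that
$$\kappa_f=1_{|s|<|v|}\big(I_f+O(1)\big)+O\big((1+|v|)e^{-||s|-|v||/2}\big),\tag{10}$$
$$\tfrac12\,1_{|s|<|v|}\,I_f\le\kappa_f\le I_f+C\qquad(0\le f\le1).\tag{11}$$

To estimate $p$, consider $J_a(\zeta,\beta)=\int_0^\infty\tau^{a-1}e^{-\zeta\tau-\beta\sqrt\tau}d\tau$ for $\mathrm{Re}\,\zeta\ge0$, $\beta\ne0$ and $|\arg\beta|\le\pi/4$. We may rotate the contour to $\arg\tau=-\frac12\arg\zeta$, where both terms in the exponent give decay. This shows that $|J_{1/2}|\le C\min(|\zeta|^{-1/2},|\beta|^{-1})$ and
$$J_{1/2}=\sqrt{\pi/\zeta}+O(|\beta/\zeta|),\qquad J_1=\zeta^{-1}-\tfrac{\sqrt\pi}2\beta\zeta^{-3/2}+O(|\beta/\zeta|^2).\tag{12}$$
By (3), up to $O(\varepsilon^{20})$,
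$$y=\pi^{-1/2}J_{1/2}(\zeta+\varepsilon,\sqrt\pi hy),\qquad\langle-iG\rangle=J_1(\zeta+\varepsilon,\sqrt\pi hy).$$
Hence $|y|\le C(D+h)^{-1/2}$. Then $|X-iY|\le C(D+h)$ with probability at least $\frac12$, so $|y|\asymp(D+h)^{-1/2}$. For $h\le D$ we get
$$y=\zeta^{-1/2}\big(1+O(h/D)\big),\qquad\langle-iG\rangle=\frac1\zeta-\frac{\pi h}{2\zeta^2}+O(h^2D^{-3}).\tag{13}$$

Since $\int F(a)\,\delta(X-aY)\,da=F(X/Y)/Y$, the value $p(v)$ is the density at zero of $X-Y\sinh v$. Fourier inversion and (3) give
$$p(v)=\frac1\pi\mathrm{Re}\,J_1(\zeta-i\varepsilon\sinh v,\sqrt\pi hy_v),\qquad y_v=\big\langle[-i(\mathrm{Re}\,G+\sinh v\ \mathrm{Im}\,G)]^{1/2}\big\rangle.\tag{14}$$
Here $y_v\ne0$, because $G$ is not confined to a ray: three strongly coupled sites give either sign of $\mathrm{Re}\,G$. The densities involved are thus jointly continuous, which justifies the use of the delta function.

Set
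$$L=\ln\frac D{\varepsilon+\sigma}.$$
As $\sigma\le Ch^2/D$, we have $L\to\infty$ when $h/D\to0$. In the right half-plane $|\sqrt a-\sqrt{a'}|^2\le|a-a'|$, so $h|y_v-y|\le C(e^{|v|}\sigma)^{1/2}$. For $h\le D$ and $|v|\le L$, eqs. (12)–(14) now give
$$p(v)=\frac w{\pi D^2}+\frac{h(E^2-w^2)}{2D^4}+O\Big(\frac{e^{(|v|-L)/2}}D+\frac{h^2}{D^3}\Big).\tag{15}$$
Finally, $|\mathcal G|=1/(Y\cosh v)$ and $\langle Y^{-2}\rangle\le C(\varepsilon+\sigma)^{-2}$ imply
$$\int_{|v|>L+d}p(v)\,dv\le Ce^{-d}/D.\tag{16}$$

We first apply these results to the weak coupling limit (W). Let $\rho=\rho(E)=w/(\pi D^2)$, $k=\sqrt{h\rho}$ and $\theta=\arctan(E/w)$. With Euler's constant $\gamma_{\rm E}$, define
$$\Gamma(E)=8D\exp\Big(\theta\tan\theta-\gamma_{\rm E}-\frac\pi{2k}\Big),\qquad\frac\pi{2k}=\frac{\pi^{3/2}D}{4w\sqrt g}.\tag{17}$$
Suppose that $2\varepsilon/\Gamma(E)\to q\in(0,\infty)$. Then $L\le\pi/2k+O(1)$, so $hL^2=O(1)$. By (15) and (16), the function $p_1=p-\rho1_{[-L,L]}$ satisfies
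$$\int\big(1+||v|-L|\big)|p_1(v)|\,dv\le C.\tag{18}$$
Let $\hat s$ be the point of $[-L,L]$ closest to $s$. For $|f|\le1$, eq. (10) gives, uniformly in $s$,
$$Kf(s)=\frac{k^2}2\int_{|\hat s|}^Ldv\int_{-v}^vf(u)\,du+O(k).\tag{19}$$

We choose $f(s)=\cos k\hat s$, for which $f-Kf=\cos kL+O(k)$. Since $m_0(1)\le C\sqrt\varepsilon/k$, eq. (8) shows that $\cos kL\le Ck(1+\sqrt{\varepsilon/\sigma})$. If $\sigma\ge\varepsilon$, this forces $L=\pi/2k+O(1)$. If $\sigma<\varepsilon$, the same holds by the definition of $L$. In either case $\sigma\le C\varepsilon$ and $f-Kf=O(k)$.

At fixed $\Sigma$, the average of $|\mathcal G|f(s(\mathcal G))$ over $\eta_j$ is $\int f(v)\rho(E+\mathrm{Re}\,\Sigma+Y\sinh v)\,dv$, which is always $O(1/k)$. Outside an event of probability $O(h^{2/3})=o(k)$ we have $|\Sigma|\le h^{2/3}$ and $Y\le\sqrt\varepsilon$. Moreover, $\ln(Y/\varepsilon)$ has a bounded second moment. An elementary integration, using $\rho(E)=\pi^{-1}\mathrm{Im}\,(E-iw)^{-1}$, gives
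$$\int\rho(E+Y\sinh v)\,dv=2\rho\,[\ln(2D/Y)+\theta\tan\theta]+o(1)\qquad(Y\to0),$$
locally uniformly in $E$. Consequently
$$\frac1{2\rho}\int p=\ln2D+\theta\tan\theta-\langle\ln Y\rangle+o(1),\qquad m_0(f)\sim\frac{2\rho}k\langle\varepsilon Y^{-1/2}\rangle.\tag{20}$$
In particular $m_0(f)\ge c\sqrt\varepsilon/k$, and (8) gives $\sigma\ge c\varepsilon$. Thus $x=\varepsilon/\sigma$ stays in a compact subset of $(0,\infty)$, and $m_0(1)=O(k)\,m(1)$.

To find $x$, we need the term of order $k$ in (19). Fix $\delta>0$ and let $\delta\le k|s|\le\pi/2-\delta$. By (10) and (18), the contribution of $p_1$ to $Kf$ is
$$\frac k{2\rho}\Big[(1+\sin ks)\int_0^\infty p_1+(1-\sin ks)\int_{-\infty}^0p_1\Big]+o(k).$$
The constant part of $p$ contributes $k^2/2$ times the integral of $\kappa_f-1_{|s|<|v|}I_f$ over $|v|\le L$. By symmetry we take $s>0$. Two regions matter.

- For $|v|-s\to\infty$, the endpoint $u=v$ in (7) adds $f(v)\int_0^\infty[(1-e^{-a})^{-1/2}-1]\,da=f(v)\ln4$ to $I_f$, up to $o(1)$. This contributes $2\ln4\int_s^Lf$.
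- For $v=s+a$ with $a$ bounded, $\kappa_f=(1+e^{-a})^{-1/2}\int_{-s}^sf+O(1)$. Since $\int[(1+e^{-a})^{-1/2}-1_{a>0}]\,da=\ln4$, this contributes $\ln4\int_{-s}^sf$.

At bounded distance from $v=-s$ the integrand is $O(1)$ by (11), and the remaining errors total $o(L)$ by (10). The integral is therefore $(2\ln4+o(1))/k$, independently of $s$. Altogether,
$$f-Kf=k\Big[\frac\pi{2k}-\ln4-\frac1{2\rho}\int p+c_1\sin ks+o(1)\Big],\tag{21}$$
where $c_1$ is bounded and does not depend on $s$.

Now apply (8) and (19) to other test functions of $ks$. The main term of (19) vanishes for odd functions, so $m(\sin ks)=o(m(1))$. A Lipschitz majorant of the indicator of the excluded set of $s$ shows that this set has measure at most $(C\delta+o(1))\,m(1)$. We may thus insert (21) into (8), drop the sine, and let $\delta\to0$. With (17), (20) and $\langle\ln S\rangle=\gamma_{\rm E}$, the result is
$$\ln\frac\sigma\Gamma+\Big\langle\ln\frac{x+S}S\Big\rangle=2\sqrt\pi\,x\,\langle(x+S)^{-1/2}\rangle+o(1).$$
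Writing both averages as Laplace integrals and integrating by parts, we obtain
$$\ln\frac\sigma\Gamma=\phi(x)+o(1),\qquad\phi(x)=\int_0^\infty(1-e^{-x\lambda})\,e^{-\sqrt\lambda}\,\lambda^{-3/2}d\lambda.\tag{22}$$
Since $\phi$ increases, $x$ converges to the unique root of $2xe^{\phi(x)}=q$. From now on $x$ denotes this root.

It remains to integrate over $E$ at fixed $\eta_j=\eta$. Put $\alpha=\pi h^2/\sqrt{w^2+\eta^2}$, $E=\eta+\alpha u$ and $2\varepsilon=q\Gamma(\eta)$. For fixed $u$ we have $\Gamma(E)/\Gamma(\eta)\to1$, so (22) applies. In the right half-plane, $|\sqrt{a+a'}-\sqrt a-\sqrt{a'}|\le2|aa'|^{1/4}$. For fixed $\lambda,\tau$ this gives
$$|\chi(\lambda,\tau/\alpha)-\chi(\lambda,0)-\chi(0,\tau/\alpha)|\le Ch^{1/2}\big\langle|\mathcal G|^{3/4}(Y/\varepsilon)^{1/4}\big\rangle+o(1).$$
The last average is bounded, as one sees by integrating first over $\eta_j$ and then using (4). Hence $\chi(\lambda,\tau/\alpha)\to\sqrt{\lambda/x}+e^{i\theta/2}\sqrt\tau$, with $\theta$ taken at $E=\eta$. Dominated convergence in (5), justified by (6), yields
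$$\frac{\alpha\varepsilon}\pi\langle|G|^2\rangle_j\to\mathcal L(u)\int_0^\infty e^{-\lambda-\sqrt{\lambda/x}}d\lambda,\qquad\mathcal L(u)=\frac1\pi\mathrm{Re}\int_0^\infty e^{iu\tau-e^{i\theta/2}\sqrt\tau}d\tau.\tag{23}$$
In the same way $\frac\alpha\pi\langle\mathrm{Im}\,G\rangle_j\to\mathcal L(u)$. Both sides of this last limit are probability densities in $u$, so it holds in $L^1$ by Scheffé's lemma. Since $\varepsilon|G|^2\le\mathrm{Im}\,G$, we may integrate (23) over $u$. By (1), $\bar P_\eta$ converges to the $\lambda$-integral in (23).

The time average can be removed. Draw two energies independently from the spectral measure of site $j$, and let $\omega$ be their difference divided by $\Gamma=\Gamma(\eta)$. Then
$$P_\eta(t/\Gamma)=\langle\cos\omega t\rangle_j,\qquad\bar P_\eta\big(1/(q\Gamma)\big)=\Big\langle\frac{q^2}{q^2+\omega^2}\Big\rangle_j.\tag{24}$$
The second expression converges for every $q>0$, and its limit tends to $1$ as $q\to\infty$. The symmetric laws of $\omega$ are therefore tight, and their limit is fixed by its Stieltjes transform. Their characteristic functions then converge locally uniformly. This proves our first main result.

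**Theorem 1.** *Fix $W>0$ and $\eta\in\mathbb R$, and let $g\to0$ with $g\ln^2b\to\infty$. With $\Gamma$ given by (17),*
$$P_\eta\big(t/\Gamma(\eta)\big)\to\Psi(t)$$
*uniformly for bounded $t$. The continuous function $\Psi$ depends on no parameter. It is determined, with $\phi$ from (22), by*
$$q\int_0^\infty e^{-qt}\Psi(t)\,dt=\int_0^\infty e^{-\lambda-\sqrt{\lambda/x}}\,d\lambda,\qquad q=2xe^{\phi(x)},\quad x>0.\tag{25}$$

The limit $x\to0$ gives $\int_0^\infty\Psi=1$, so $\Gamma$ takes the place of the Breit-Wigner width. At the band center,
$$\Gamma(0)=\frac{8e^{-\gamma_{\rm E}}}\pi\,W\exp\Big(-\frac{\pi^{3/2}}4\sqrt{\frac W{bU_0}}\Big).\tag{26}$$
There $\alpha=16b^2U_0^2/W$, and $\mathcal L$ is exactly the Lévy law of [3]. But $\Gamma$ is smaller than $\alpha$ by more than any power of $g$, and $P_\eta\to1$ at times of order $1/\alpha$. The Lévy law thus describes the random position of a much narrower line. For $q\to\infty$, the right side of (25) is $1-(\pi+o(1))/\ln q$, so $\Psi$ is neither an exponential nor a stretched exponential. The function $\phi$ also results from formally expanding eq. (30) of [11] at $\mu=1$, although that expansion does not give the scale (17).

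By (24), $\bar P_\eta(T)$ decreases in $T$. It therefore tends to $1$ if $\Gamma T\to0$ and to $0$ if $\Gamma T\to\infty$. Averaging over $\eta$, still under the assumptions of Theorem 1, we find
$$\bar P(T)\to\frac2\pi\arcsin\min\Big(1,\frac{\pi^{3/2}}{4\tau}\Big)\qquad\text{if }\sqrt g\,\ln T\to\tau\in(0,\infty).\tag{27}$$

We next consider the limit (F), in which the coupling need not be small. Define
$$r=\sqrt{3+\frac1{\pi g}},\qquad\ell_*=\frac{2\arctan r}{hr},\qquad E_T=\frac{\ln T}{\ell_*},$$
with $r=\sqrt3$ for $W=0$. We claim that, for fixed small $\delta>0$ and large $T$,
$$\sigma\ge\varepsilon^{1-\delta/2}\qquad\text{if }|E|\le(1-\delta)E_T,\tag{28}$$
$$\sigma\le C\varepsilon/D^2,\quad\langle|G|\rangle\le C/D\qquad\text{if }(1+\delta)E_T\le|E|\le E_T/\delta.\tag{29}$$
It suffices to argue along subsequences. By the symmetry $H\to-H$ we may take $E\le0$.

Suppose first that $E$ converges and that $\sigma\to0$. Along a subsequence, the numbers $\sqrt\pi h\langle(\mathrm{Re}\,G)_\pm^{1/2}\rangle$ have limits $a_\pm$. These are not both zero, since $|y|\asymp1$. By (3), $G$ converges in law to $1/X_\infty$, where
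$$X_\infty=\eta_j-E-a_+^2S+a_-^2S'$$
and $S'$ is an independent copy of $S$. If $a_+>0$, then $X_\infty<0$ with positive probability, so $a_->0$ by Fatou's lemma. The converse holds likewise. Hence $X_\infty$ has a positive density at zero, and by (14) $p(v)$ converges to this value locally uniformly. For $f=(1-|s|)_+$, eq. (11) then gives $Kf\to\infty$ uniformly on $[-1,1]$, contradicting (9). Thus $\sigma\ge c$ on every bounded set of energies.

Now let $E\to-\infty$ and $L/D\to\ell\in[0,\infty]$. By (15),
$$p(v)\sim\frac{p_\infty}{D^2}\quad\text{for }|v|\le L-4\ln D,\qquad p_\infty=\frac w\pi+\frac h2.$$
The preceding argument with $f=(1-|s|/D)_+$ excludes $\ell=\infty$.

For finite $\ell$, let $d\to\infty$ sufficiently slowly. By (15), the $L^1$ distance of $p$ from $p_\infty/D^2$ on $|v|\le L-d$ is $o(1/D)$. By (16), $\int_{|v|>L+d}(1+|v|)\,p=o(1)$ and $\int_{|v|>L+d}p=o(1/D)$. Since $\mathrm{Prob}(X<0)\to0$, the Cauchy-Schwarz inequality gives
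$$\int_{v<-L+d}p\le2e^{d-L}\langle Y^{-1}1_{X<0}\rangle\le\frac{Ce^d}D\,\mathrm{Prob}(X<0)^{1/2}=o(1/D).$$
On the other hand, $\int p(v)\tanh v\,dv=\langle\mathrm{Re}\,\mathcal G\rangle\sim1/D$ by (13). The layer $|v-L|\le d$ therefore carries the mass $(1+o(1))/D$, and $\int p\le C/D$.

Take $f=\varphi(\cdot/D)$, where $0\le\varphi\le1$ is a fixed Lipschitz function. By (10), $Kf(Ds)$ converges, locally uniformly in $(-\ell,\ell)$, to
$$K_\ell\varphi(s)=\frac h2\int_{-s}^\ell\varphi+\frac{hp_\infty}2\int_{|s|}^\ell dv\int_{-v}^v\varphi.\tag{30}$$
Using (11) in the layer, we also have $Kf(Ds)\le K_\ell\varphi(\hat s)+o(1)$ uniformly on $\mathbb R$. Here $\hat s$ now denotes the point of $[-\ell,\ell]$ closest to $s$.

Put $k_*=hr/2$, so that $k_*^2=h^2/4+hp_\infty$ and $\tan k_*\ell_*=2k_*/h$. Direct integration shows that
$$\varphi_*(s)=\sin k_*(s+\ell_*)$$
satisfies $K_{\ell_*}\varphi_*=\varphi_*$. It is positive on $(-\ell_*,\ell_*]$. We compare $\ell$ with $\ell_*$.

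- If $\ell>\ell_*$, extend $\varphi_*$ by zero. The second term of (30) gives $K_\ell\varphi_*\ge\varphi_*+c$ on $[-\ell_*,\ell_*]$. This persists for a nonnegative Lipschitz minorant close to $\varphi_*$ in $L^1$, and contradicts (9).
- If $\ell<\ell_*$, take $\varphi(s)=\varphi_*(\hat s)$. The first term of (30) gives $K_\ell\varphi\le\varphi-c$ on $[-\ell,\ell]$. Hence $f-Kf\ge c/2$ everywhere. By (8), $m(1)\le C\sqrt\varepsilon/D$, that is, $\sigma\le C\varepsilon/D^2$.

The first case shows that always $\varepsilon+\sigma\ge e^{-(\ell_*+o(1))D}$, which completes the proof of (28). In the range of (29), the bound $L\le\ln(D/\varepsilon)$ puts us in the second case, which proves (29). In the range of (28) the second case cannot occur, so we have also found the level width:
$$\ln\sigma\sim-\ell_*|E|\qquad\text{for }1\ll|E|\le(1-\delta)E_T.\tag{31}$$

We can now evaluate (1). In the range of (28), eqs. (5) and (6) give
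$$\varepsilon\langle|G|^2\rangle\le C(1+|E|)\,\varepsilon^{\delta/2}.\tag{32}$$

In the range of (29), rotate the $\tau$-contour of (5) to $\arg\tau=-\frac12\arg\zeta$. There $\mathrm{Re}\,\chi\ge0$ and $|\chi|\le C(\sqrt\lambda+\sqrt{D|\tau|})/D$. Replacing $e^{-\chi}$ by $1-\chi$ thus costs $O(D^{-3})$. The term $1$ gives $(w+o(1))/D^2$. The real quantity $\chi(\lambda,0)$ contributes only $O(D^{-3})$, because $\mathrm{Re}\,(\zeta+\varepsilon)^{-1}=O(D^{-2})$.

For the rest, note that $DG\to1$ and $D^2Q\to1$ in probability, by (4) and (29). Also, $|DG|^{1/2}$ is bounded in $L^2$. Hence
$$D\,[\chi(\lambda,\tau/D)-\chi(\lambda,0)]\to\sqrt\pi h\,\big[(\lambda-i\tau)^{1/2}-\lambda^{1/2}\big],$$
and the left side is bounded by $C|\tau|^{1/2}$. We have $\zeta/D\to i$, and in the limiting integral we rotate the contour on to $\tau=-ia$. Only $a>\lambda$ then contributes to the real part, and
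$$D^2\varepsilon\langle|G|^2\rangle\to w+\sqrt\pi h\int_0^\infty\!\!\int_0^\infty e^{-\lambda-a}(a-\lambda)_+^{1/2}\,d\lambda\,da=w+\frac{\pi h}4.\tag{33}$$

The remaining energies are controlled by $\varepsilon|G|^2\le\mathrm{Im}\,G$. By (13), the range $||E|-E_T|\le\delta E_T$ contributes at most $C\delta/E_T$ to (1). The spectral measure of site $j$ has second moment $\sum_kH_{jk}^2$. Its mean mass outside $[-R,R]$ is therefore at most $\sum_k\langle\min(1,H_{jk}^2/R^2)\rangle\le C/R$. So the range $|E|\ge E_T/\delta$ also contributes at most $C\delta/E_T$. These two constants do not depend on $\delta$. Integrating (32) and (33) and letting $\delta\to0$, we get
$$\bar P(T)\sim\frac2{\pi E_T}\Big(w+\frac{\pi h}4\Big).$$

Eq. (32) also controls the normalized eigenvectors $\psi_n$, with energies $E_n$, since
$$\varepsilon|G|^2\ge\varepsilon(\mathrm{Im}\,G)^2\ge\sum_n|\psi_n(j)|^4\frac{\varepsilon^3}{|E_n-z|^4}.$$
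We integrate this over $|E|\le E_T/2$ at $T=b^{1/2000}$. Together these estimates prove our second main result.

**Theorem 2.** *Fix $W\ge0$ and $bU_0>0$, and let $T\to\infty$ with $T\le b^{1/2000}$. Then*
$$\bar P(T)\sim\frac{C(g)}{\ln T},\qquad C(g)=\frac{r^2-2}r\arctan r,\qquad r=\sqrt{3+\frac W{\pi bU_0}}.\tag{34}$$
*Moreover, there is $c>0$, depending only on $W$ and $bU_0$, such that for large $b$*
$$\frac1N\Big\langle\sum_{|E_n|\le c\ln b}\ \sum_j|\psi_n(j)|^4\Big\rangle\le b^{-c}.\tag{35}$$

For $W=0$, which includes the full Cauchy matrix with zero diagonal, eq. (34) reads
$$\bar P(T)\sim\frac\pi{3\sqrt3\,\ln T}.$$
For small $g$ one has $C(g)\sim\frac12\sqrt{\pi/g}$, in agreement with the tail of (27). The two terms of (33) can be read as two kinds of traps: a site with $|\eta_j|>E_T$, and a pair of sites with $|U_{jk}|>E_T$, in which the particle spends half its time at $j$. By (35), all but a vanishing fraction of the eigenvectors at bounded energies spread over many sites. To our knowledge, this was not previously proved at all energies for $\mu=1$. The exponent $1/2000$ is not optimized, and we make no claim about the eventual saturation of $\bar P$ at finite $b$.

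In summary, line width and lifetime are governed by different scales in Cauchy band matrices. For $1/\ln^2b\ll g\ll1$, the averaged line has the width $\alpha\propto g^2W$ found in [3], while a state decays only at the rate (17) and along the curve (25). At fixed coupling the lifetime grows exponentially with the energy. Together with the Cauchy tail of the spectrum, this produces the logarithmic law (34) for times up to a small power of $b$.

---

[1] D. L. Shepelyansky, Phys. Rev. Lett. **73**, 2607 (1994).

[2] Ph. Jacquod and D. L. Shepelyansky, Phys. Rev. Lett. **75**, 3501 (1995); Y. V. Fyodorov and A. D. Mirlin, Phys. Rev. B **52**, R11580 (1995); K. Frahm and A. Müller-Groeling, Europhys. Lett. **32**, 385 (1995).

[3] K. M. Frahm, *Localization and absence of Breit-Wigner form for Cauchy random band matrices*, arXiv:cond-mat/0101431.

[4] P. Cizeau and J.-P. Bouchaud, Phys. Rev. E **50**, 1810 (1994).

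[5] G. Ben Arous and A. Guionnet, Commun. Math. Phys. **278**, 715 (2008); C. Bordenave, P. Caputo and D. Chafaï, Ann. Probab. **39**, 1544 (2011).

[6] C. Bordenave and A. Guionnet, *Localization and delocalization of eigenvectors for heavy-tailed random matrices*, arXiv:1201.1862.

[7] A. Aggarwal, P. Lopatto and H.-T. Yau, J. Eur. Math. Soc. **23**, 3707 (2021).

[8] E. Tarquini, G. Biroli and M. Tarzia, Phys. Rev. Lett. **116**, 010601 (2016).

[9] A. Aggarwal, C. Bordenave and P. Lopatto, *Mobility edge for Lévy matrices*, arXiv:2210.09458.

[10] C. Monthus, *Multifractality of eigenstates in the delocalized non-ergodic phase of some random matrix models: Wigner-Weisskopf approach*, arXiv:1609.01121.

[11] A. V. Lunkin and K. S. Tikhonov, *Local density of states correlations in the Lévy-Rosenzweig-Porter random matrix ensemble*, arXiv:2410.14437.

[12] R. Abou-Chacra, P. W. Anderson and D. J. Thouless, J. Phys. C **6**, 1734 (1973).

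[13] É. Brunet and B. Derrida, Phys. Rev. E **56**, 2597 (1997).

[14] G. Last and M. Penrose, *Lectures on the Poisson Process* (Cambridge University Press, 2017), Theorem 4.1: a Poisson process $\Pi$ of intensity $\nu$ satisfies $\langle\sum_{x\in\Pi}F(x,\Pi)\rangle=\int\langle F(x,\Pi\cup\{x\})\rangle\,\nu(dx)$ for measurable $F\ge0$.
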